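\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\lrs}{\lambda_{\mathrm{LR}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Attainable null distributions of the likelihood ratio test statistic with inequality-constrained nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When $p$ nonnegative parameters are tested at zero and no nuisance parameter is on the boundary, the limiting null law of the likelihood ratio statistic is a chi-squared mixture with at most $p$ degrees of freedom. We ask which laws become possible when any number of nonnegative nuisance parameters are also at zero. For every fixed $p\ge1$, with no restriction on the nonsingular information matrix, we show that the null laws have the same weak closure as the laws of $2f(Y)$, where $Y$ is a standard Gaussian vector of any dimension and $f\ge0$ has $1$-Lipschitz gradient. One parameter of interest thus suffices to approximate the law of any Gaussian likelihood ratio statistic for nested convex hypotheses, at any true mean. In the limit, the recently proposed rank-based mixture weights are tied to the true law by a single inequality. If the inverse information must have positive entries, each of these laws is still attainable after convolution with the orthogonal chi-bar-squared law. Bounded correlation restores structure. For $p=1$ and multiple correlation $R$ with the nuisance block, the positive part of the normal quantile plot of the root statistic has slope between $(1-R^2)^{1/4}$ and $1$, for any number of nuisance parameters, and both constants are sharp.
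\end{abstract}

\section{Introduction}

Since Chernoff (1954), likelihood ratio tests at boundary points have been studied through the distances from a Gaussian vector to two cones. If the null cone is a linear space and the alternative cone is convex, the statistic $\lrs$ has a chi-bar-squared ($\bar\chi^2$) limit (Kudo, 1963; Shapiro, 1985, 1988). This is a narrow family: with $p$ parameters of interest, the limit mixes $\chi^2_0,\dots,\chi^2_p$, however many unconstrained nuisance parameters the model has.

Nuisance parameters on the boundary make the null cone nonlinear. Self and Liang (1987) and Kopylev and Sinha (2011) worked out low-dimensional cases. With one parameter of each kind and negative correlation, the limit already leaves the $\bar\chi^2$ family (Bertinelli Salucci et al., 2025), as it can at singularities (Drton, 2009). Non-oblique pairs of cones reduce to a point null (see Wei et al., 2019), and normal approximations are available for point and subspace nulls in high dimension (Han et al., 2022). Bertinelli Salucci (2026) allows arbitrary numbers $p$ of parameters of interest and $m$ of boundary nuisance parameters. That paper gives the exact weights in the orthogonal case, a perturbation bound in terms of an anisotropy index for positively correlated parameters, and a rank-based $\bar\chi^2$ approximation for general $m$. Lee et al.\ (2026) give an explicit representation of the limit over the faces of the cone, from which it can be simulated.

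These works compute or approximate the law for a given model. We ask the inverse question: \emph{with $p$ fixed and $m$ free, which laws can occur?} The answer determines what a theory for arbitrary $m$ may assume about the shape of the null distribution. To our knowledge the question has not been considered. We make three contributions.

First, we treat weak correlation. As the anisotropy index tends to zero with $p$ fixed, the possible limits are exactly the laws of $\sum_{j\le p}(Y_j+b_j)_+^2$, with independent standard normal $Y_j$ and arbitrary shifts $b_j$ (Lemma~\ref{lem:weak}). For $p=1$ we prove sharp quantile bounds that involve only the multiple correlation $R$ (Theorem~\ref{thm:slope}). They show that the atom at zero fixes every quantile up to the factor $\sqrt{1-R^2}$.

Second, we answer the question when the information matrix is unrestricted (Theorem~\ref{thm:main}, the main result). For every $p\ge1$, the weak closure of the null laws equals that of the laws of $2f(Y)$, where $f\ge0$ has $1$-Lipschitz gradient. It contains the point masses on $[0,\infty)$, the noncentral chi-squared laws and, up to rescaling and approximation, every law on $[0,\infty)$. We also find all limits of the joint law of $\lrs$ and the set of parameters of interest with positive estimates. This identifies exactly how the rank-based weights constrain the true law.

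Third, we show that positive correlation leaves much of this freedom intact. Every law in the closure, convolved with the orthogonal $\bar\chi^2$ law, is a limit of null laws whose covariance matrices have only positive entries (Theorem~\ref{thm:positive}).

The main construction makes a large family of nuisance parameters act as a prescribed convex penalty. Simpler forms of this effect are known. Many nuisance parameters bias the profile score (McCullagh and Tibshirani, 1990), and nonnegativity can act like an $\ell_1$ penalty (Slawski and Hein, 2013). We also use two known devices: the maximum of many small Gaussian variables behaves as a constant, as in the oscillation theory of It\^o and Nisio (1968), and smooth convex functions can be built as convex envelopes (Kirchheim and Kristensen, 2001; Azagra et al., 2018).

All statements concern the Gaussian limit experiment with all constrained parameters at zero. The sample size tends to infinity first, and $m$ is allowed to grow afterwards.

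\section{Background and notation}\label{sec:background}

Consider testing $H_0:\psi=0,\ \gamma\ge0$ against $H_1:\psi\ge0,\ \gamma\ge0$, with $\psi\in\R^p$ and $\gamma\in\R^m$, when the true parameter is zero. Let $I\succ0$ be the Fisher information and $\Sigma=I^{-1}$. A \emph{configuration} is a family of linearly independent vectors $a_1,\dots,a_p,v_1,\dots,v_m$ in a Euclidean space, whose Gram matrix is $I$. Put $A=[a_1,\dots,a_p]$ and
\[
C_0=\cone(v_1,\dots,v_m),\qquad C=\cone(a_1,\dots,a_p,v_1,\dots,v_m).
\]
Let $Z$ be standard Gaussian, and let $P_D$ denote projection onto a closed convex set $D$. Under the conditions of Self and Liang (1987), the limiting statistic is
\begin{equation}\label{eq:lr}
\lrs=\|P_CZ\|^2-\|P_{C_0}Z\|^2=\dist(Z,C_0)^2-\dist(Z,C)^2 .
\end{equation}
We call its distribution a \emph{null law}. It is exact in the Gaussian linear model with known variance and nonnegative coefficients, so every $I\succ0$ occurs. The null law depends only on $I$, varies continuously with $I$, and is unchanged when the generators are rescaled. Orthogonal blocks contribute independent summands.

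Write $F_D=\frac12\dist(\cdot,D)^2$. The profile log-likelihood is the differentiable concave function
\begin{equation}\label{eq:profile}
\ell(\psi)=F_{C_0}(Z)-F_{C_0}(Z-A\psi),\qquad \psi\in\R^p,
\end{equation}
and $\lrs=2\max_{\psi\ge0}\ell(\psi)$. Let $\hat\psi$ be the unique maximizer, $\mathcal P=\{1,\dots,p\}$, and $\hat S=\{j\in\mathcal P:\hat\psi_j>0\}$. Then $\lrs=0$ exactly when $\hat S=\emptyset$.

The rank-based weights of Bertinelli Salucci (2026, Definition 4.2) group the probabilities of the faces of $C$ by the rank of a Schur complement in a principal block of $I$. Such a Schur complement is positive definite, so these weights are
\[
w_u=\Pr\{|\hat S|=u\},\qquad u=0,\dots,p.
\]
As in Corollary 3.5 of that paper, the anisotropy index is $\delta=\|I-\Id\|_{\mathrm{op}}$ for generators of unit length, where $\Id$ is the identity matrix. For $p=1$, the multiple correlation $R$ is the length of the projection of the unit vector $a=a_1$ onto the span of the $v_i$. Thus $1-R^2=1/\Sigma_{11}$. If $\delta<1$, then $\Sigma\preceq(2\Id-I)/(1-\delta^2)$, and hence $R\le\delta$.

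\medskip

We need two classes of functions. Let $\mathcal S_d$ be the set of convex functions on $\R^d$ with $1$-Lipschitz gradient. Equivalently, $F\in\mathcal S_d$ if $F$ and $\frac12\|\cdot\|^2-F$ are finite and convex. Each $F_D$ belongs to this class. Let $\mathcal F_d$ be the set of functions $f\ge0$ on $\R^d$ with $1$-Lipschitz gradient. Equivalently, $f\ge0$ and both $\frac12\|\cdot\|^2\pm f$ are convex. A nonnegative difference of two members of $\mathcal S_d$ lies in $\mathcal F_d$; in particular, so does $\frac12\lrs$ as a function of $Z$. For $f\in\mathcal F_d$ we have $0\le f(y-\nabla f(y))\le f(y)-\frac12\|\nabla f(y)\|^2$. Therefore
\begin{equation}\label{eq:grad}
\|\nabla f\|^2\le2f,\qquad\text{and}\qquad \sqrt{2f}\ \text{ is $1$-Lipschitz}.
\end{equation}

We also use the following \emph{convergence principle}. Let $\ell_n$ and $\ell$ be differentiable and concave on $\R^p$, with $\ell_n\to\ell$ on a dense set. Then the functions and their gradients converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). If $\ell$ has a unique maximizer $\psi^*$ over $\R_+^p$, concavity then forces the maximizers and the maxima of $\ell_n$ over $\R^p_+$ to converge to those of $\ell$. If also $\partial_j\ell(\psi^*)<0$ whenever $\psi_j^*=0$, the maximizers eventually have the same support as $\psi^*$.

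Throughout, $x_\pm=\max(\pm x,0)$, and $\Phi$ is the standard normal distribution function. The variables $Y_0,Y_1,\dots$ are independent standard normal.

\section{Weakly correlated parameters}

\subsection{Nearly independent parameters}

For $\delta=0$ the null law is that of $\sum_{j\le p}(Y_j)_+^2$, for every $m$ (Bertinelli Salucci, 2026, Lemma 4.1). This conclusion is not stable uniformly in $m$. With orthonormal $e_0,\dots,e_m$ and $m\rho^2<1$, consider
\begin{equation}\label{eq:star}
a=\sqrt{1-m\rho^2}\,e_0-\rho\sum_{i=1}^me_i,\qquad v_i=e_i .
\end{equation}
Here $\delta=R=|\rho|\sqrt m$, whereas the profile score $\ell'(0)$ has mean $m\rho/\sqrt{2\pi}$. The first quantity can vanish while the second does not. The next lemma shows that this bias is the only effect that survives.

\begin{lemma}\label{lem:weak}
Fix $p\ge1$. The weak limits of null laws along sequences of configurations with $\delta\to0$, and $m$ arbitrary, are exactly the laws of
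\[
\sum_{j=1}^p(Y_j+b_j)_+^2,\qquad b\in[-\infty,\infty)^p .
\]
For $p=1$ and $b\in\R$, the configurations \eqref{eq:star} with $\rho=b\sqrt{2\pi}/m$ attain this limit, and along them $w_1\to\Phi(b)$.
\end{lemma}

\noindent The proof is given in Appendix 1.

\subsection{Bounded multiple correlation}

With one parameter of interest, the distance from this shifted family has a sharp bound that does not involve $m$.

\begin{theorem}[Slope of the quantile plot]\label{thm:slope}
Let $p=1$, let $m$ be arbitrary, and put $q(x)=\Phi^{-1}(\Pr\{\lrs\le x^2\})$. For all $x\ge0$ and $h>0$,
\begin{equation}\label{eq:slope}
h\ \le\ q(x+h)-q(x)\ \le\ (1-R^2)^{-1/4}\,h .
\end{equation}
For each $R\in[0,1)$, neither constant can be improved, even when $m=1$.
\end{theorem}

\begin{proof}
Let $B_x=\{z:\lrs(z)\le x^2\}$. By \eqref{eq:grad}, $B_{x+h}$ contains the $h$-neighbourhood of $B_x$. The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) states that the $h$-neighbourhood of a set of measure $\Phi(t)$ has measure at least $\Phi(t+h)$. This gives the first inequality.

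For the second, we find a fixed direction along which $\sqrt{\lrs}$ increases. Take $\|a\|=1$ and put $c=\sqrt{1-R^2}$. Let $e$ be the unit vector along the component of $a$ orthogonal to the $v_i$, so that $\langle a,e\rangle=c$. Let $u=(a+e)/\sqrt{2(1+c)}$ be their unit bisector.

Fix $z$ with $\lrs(z)>0$. Write $P_Cz=\hat\psi a+d$, with $\hat\psi>0$ and $d\in C_0$, and put
\[
\Delta=P_Cz-P_{C_0}z=\tfrac12\nabla\lrs(z).
\]
The optimality conditions for the two projections give $\langle z-P_Cz,a\rangle=0$ and $\langle z-P_{C_0}z,\,d-P_{C_0}z\rangle\le0$. Hence
\[
\lrs=2\langle z-P_{C_0}z,\Delta\rangle-\|\Delta\|^2
\le2\hat\psi\langle z-P_{C_0}z,a\rangle-\|\Delta\|^2
=2\hat\psi\langle\Delta,a\rangle-\|\Delta\|^2 .
\]
In particular $\langle\Delta,a\rangle>0$. Also $\langle\Delta,e\rangle=c\hat\psi>0$, so $\langle\Delta,u\rangle>0$. Using $4st\le(s+t)^2$, we obtain
\[
\lrs\le\frac2c\langle\Delta,e\rangle\langle\Delta,a\rangle-\|\Delta\|^2
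\le\frac{1+c}{c}\langle\Delta,u\rangle^2-\langle\Delta,u\rangle^2=\frac{\langle\Delta,u\rangle^2}{c}.
\]
Thus the derivative of $\sqrt{\lrs}$ in the direction $u$ is at least $\sqrt c$ wherever $\lrs>0$. It follows that $B_{x+h}\subseteq B_x+(h/\sqrt c)\,u$. By the Neyman--Pearson lemma, translating a set of measure $\Phi(t)$ by a vector of length $s$ gives a set of measure at most $\Phi(t+s)$. This proves the second inequality.

For sharpness, work in $\R^2$ with $v_1=(0,1)$. If $a=(c,-R)$, then $C\supseteq\R_+^2$, so $\lrs\ge(Z_1)_+^2$ and $q(x)\le x$. The first constant is therefore optimal.

Now let $a=(c,R)=(\cos\omega,\sin\omega)$, with $0\le\omega<\pi/2$. At the unit vector of polar angle $\phi$,
\[
\lrs=\begin{cases}
\cos^2(\phi-\omega), & \omega-\pi/2\le\phi\le0,\\
c\cos(2\phi-\omega), & 0\le\phi\le\omega,\\
\cos^2\phi, & \omega\le\phi\le\pi/2,
\end{cases}
\]
and $\lrs=0$ in all other directions. Hence $\lrs\le c\|Z\|^2$ and $\Pr\{\lrs>x^2\}\le e^{-x^2/(2c)}$. This gives $\liminf_{x\to\infty}q(x)/x\ge c^{-1/2}$, so the second constant is optimal.
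\end{proof}

\begin{corollary}\label{cor:sandwich}
Let $p=1$ and $b=\Phi^{-1}(w_1)$. In the usual stochastic order,
\[
\sqrt{1-R^2}\,(Y_0+b)_+^2\ \le_{\mathrm{st}}\ \lrs\ \le_{\mathrm{st}}\ (Y_0+b)_+^2 .
\]
\end{corollary}

\begin{proof}
Since $q(0)=-b$, Eq.~\eqref{eq:slope} gives $x-b\le q(x)\le(1-R^2)^{-1/4}x-b$ for $x\ge0$.
\end{proof}

\begin{remark}
For small $R$, the rank-based weight $w_1$ thus nearly determines the null law. It does so through the shift $\Phi^{-1}(w_1)$, and the resulting law can be far from the mixture $w_0\chi^2_0+w_1\chi^2_1$; see Section~\ref{sec:examples}.
\end{remark}

\section{Generic information matrix}

\subsection{Unrestricted correlation}

The lower bound in Corollary~\ref{cor:sandwich} disappears as $R\to1$. We now determine what can happen when the correlations are unrestricted.

\begin{definition}
Let $\mathcal L$ be the weak closure, among probability laws on $[0,\infty)$, of the laws of $2f(Y)$, where $d\ge1$, $f\in\mathcal F_d$ and $Y\sim N_d(0,\Id)$.
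\end{definition}

\begin{theorem}[Attainable laws]\label{thm:main}
Fix $p\ge1$. A probability measure $\mu$ on $[0,\infty)\times2^{\mathcal P}$ is a weak limit of laws of $(\lrs,\hat S)$, for configurations with $p$ parameters of interest and arbitrary $m$, if and only if
\begin{enumerate}
\item[(a)] its first marginal belongs to $\mathcal L$, and
\item[(b)] $\mu\bigl((0,\infty)\times\{\emptyset\}\bigr)=0$.
\end{enumerate}
In particular, for every $p\ge1$ the weak closure of the null laws is $\mathcal L$.
\end{theorem}

The proof uses two lemmas, both proved in Appendix 1. The first says that, in the limit, the function $F_{C_0}$ in \eqref{eq:profile} may be replaced by any member of $\mathcal S_d$.

\begin{lemma}\label{lem:simulate}
Let $F\in\mathcal S_d$, let $A$ be a $d\times p$ matrix of rank $p$, and let $Y\sim N_d(0,\Id)$. There are configurations in spaces $\R^d\oplus\R^{d_n}$, whose generators of interest are the columns of $A$ and whose Gaussian vectors have $Y$ as their first $d$ coordinates, such that almost surely
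\[
\ell_n(\psi)\longrightarrow F(Y)-F(Y-A\psi)\qquad\text{for all }\psi\in\R^p .
\]
Their nuisance generators have nonnegative inner products with each other. The component of each nuisance generator in $\R^d$ has the form $y-\nabla F(y)$ for some $y$.
\end{lemma}

The second lemma uses one extra coordinate to pass from one convex function to a smaller one.

\begin{lemma}\label{lem:envelope}
Let $F_0\ge F_1$ belong to $\mathcal S_d$, with $F_1$ strongly convex. For real $r<L$ there is $H=H_{r,L}\in\mathcal S_{d+1}$ such that, for all $(y,s)\in\R^d\times\R$,
\begin{enumerate}
\item[(i)] $F_1(y)\le H(y,s)\le\min\{F_0(y)+\frac12(s-r)_-^2,\ F_1(y)+\frac12(s-L)_-^2\}$;
\item[(ii)] $\partial_sH(y,s)\le s-r$;
\item[(iii)] $H_{r,L}(y,s)\to F_0(y)+\frac12(s-r)_-^2$ as $L\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (a) is necessary because $\frac12\lrs$ belongs to some $\mathcal F_d$. Condition (b) is necessary because $(0,\infty)\times\{\emptyset\}$ is open and has probability zero in every configuration.

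For sufficiency, the plan is to: (1) reduce to a convenient target; (2) write $f$ as a difference of convex functions, between which the parameters of interest can move; (3) add a small convex term that selects $\hat S$; (4) apply Lemma~\ref{lem:simulate}.

\medskip
\emph{Step 1.} It suffices to treat the case in which $\mu$ is the law of $(2f(Y),T(Y))$, where $Y\sim N_d(0,\Id)$, the function $f\ge0$ has $(1-\epsilon)$-Lipschitz gradient for some $\epsilon>0$, and $T:\R^d\to2^{\mathcal P}$ is a Borel map with
\begin{equation}\label{eq:compatible}
T(y)=\emptyset\ \Longrightarrow\ f(y)=0 .
\end{equation}

To see this, let $(X,T)\sim\mu$. By (a), there are $f_n\in\mathcal F_{d_n}$ and standard Gaussian vectors $Y^{(n)}$ such that $2f_n(Y^{(n)})$ converges in law to $X$. Couple each $Y^{(n)}$ with $(X,T)$ so that $2f_n(Y^{(n)})-X\to0$ in probability. Append to $Y^{(n)}$ one more Gaussian coordinate, ignored by $f_n$, and use it to sample from the conditional law of $T$. This gives Borel maps $T_n$ such that the law of $(2f_n,T_n)$ converges to $\mu$. By (b), there are $\epsilon_n\downarrow0$ with $\Pr\{T_n=\emptyset,\ \sqrt{f_n}>\epsilon_n\}\to0$. Redefine $T_n$ to be $\mathcal P$ on this event, and replace $f_n$ by $(1-\epsilon_n)(\sqrt{f_n}-\epsilon_n)_+^2$. The limit is still $\mu$, and \eqref{eq:compatible} holds.

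It remains to check that $(\sqrt f-\epsilon)_+^2\in\mathcal F_d$ whenever $f\in\mathcal F_d$. Its gradient is locally Lipschitz. Its Hessian vanishes almost everywhere on $\{\sqrt f\le\epsilon\}$, and almost everywhere on the complement it equals
\[
\Bigl(1-\frac{\epsilon}{\sqrt f}\Bigr)\nabla^2f+\frac{\epsilon}{\sqrt f}\,\frac{\nabla f\,\nabla f^\top}{2f}.
\]
By \eqref{eq:grad}, this is a convex combination of two matrices of norm at most one.

\medskip
\emph{Step 2.} Put
\begin{equation}\label{eq:split}
F_0(y)=\tfrac14\|y\|^2+\tfrac12f(y),\qquad F_1(y)=\tfrac14\|y\|^2-\tfrac12f(y).
\end{equation}
Both functions are strongly convex members of $\mathcal S_d$, and $F_0-F_1=f\ge0$. Let $U\sim N_p(0,\Id)$ be independent of $Y$, and write $\bar u=p^{-1/2}\sum_ju_j$ for $u\in\R^p$.

Fix $\tau>0$. Choose $B>0$ so that $\max_j|U_j|\le B$ with probability greater than $1-\tau$, and put $r=-B\sqrt p$. On this event $\bar U\ge r$. By Lemma~\ref{lem:envelope}(iii), we can choose $L>0$ so that $H=H_{r,L}$ satisfies, with probability greater than $1-2\tau$,
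\begin{equation}\label{eq:good1}
\max_j|U_j|\le B,\qquad |H(Y,\bar U)-F_0(Y)|\le\tau .
\end{equation}

\medskip
\emph{Step 3.} Put $N=L\sqrt p+pB$. Smooth compactly supported functions are dense in $L^1$ of the Gaussian measure. We can therefore choose such functions $g_1,\dots,g_p$ so that, with probability greater than $1-\tau$,
\begin{equation}\label{eq:good2}
g_j(Y)>N\ \text{ for }j\in T(Y),\qquad g_j(Y)<-N\ \text{ for }j\notin T(Y).
\end{equation}
Define
\[
Q(y,u)=\kappa\Bigl(\tfrac12\beta\|y\|^2+\sum_{j=1}^p\sqrt{1+(u_j-g_j(y))^2}\Bigr).
\]
The Hessian of the $j$th summand is bounded. It is the sum of a positive semidefinite matrix and a matrix on the $y$-block of norm at most $\sup\|\nabla^2g_j\|_{\mathrm{op}}$. Taking $\beta$ large and then $\kappa>0$ small, we get $Q\in\mathcal S_{d+p}$. Hence, for $0<\eta<1$,
\[
F(y,u)=(1-\eta)H(y,\bar u)+\eta\,Q(y,u)\ \in\ \mathcal S_{d+p}.
\]

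\medskip
\emph{Step 4.} Apply Lemma~\ref{lem:simulate} to $F$, with $A\psi=(0,-\psi)$. The limiting profile log-likelihood is $\ell(\psi)=F(Y,U)-F(Y,U+\psi)$. We work on the event where \eqref{eq:good1} and \eqref{eq:good2} hold, which has probability greater than $1-3\tau$.

The unique minimizer of $Q(Y,U+\psi)$ over $\psi\ge0$ is given by $\psi_j^*=(g_j(Y)-U_j)_+$. Its support is $T(Y)$, and $\partial_{u_j}Q(Y,U+\psi^*)>0$ for $j\notin T(Y)$. We claim that
\begin{equation}\label{eq:flat}
H\bigl(Y,\overline{U+\psi^*}\bigr)=F_1(Y).
\end{equation}
If $T(Y)\ne\emptyset$, one coordinate of $U+\psi^*$ exceeds $N$ and the others are at least $-B$, so $\overline{U+\psi^*}\ge L$. If $T(Y)=\emptyset$, then $F_0(Y)=F_1(Y)$ by \eqref{eq:compatible}, and $\overline{U+\psi^*}=\bar U\ge r$. In both cases \eqref{eq:flat} follows from Lemma~\ref{lem:envelope}(i).

By (i) again, the value in \eqref{eq:flat} is the global minimum of $H(Y,\cdot)$, so the derivative of $H(Y,\cdot)$ vanishes there. Hence $\psi^*$ is the unique maximizer of $\ell$ over $\R_+^p$, and $\partial_j\ell(\psi^*)<0$ for $j\notin T(Y)$. By the convergence principle, the approximating configurations eventually have $\hat S=T(Y)$, and their statistics converge to
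\[
2\ell(\psi^*)=2(1-\eta)\{H(Y,\bar U)-F_1(Y)\}+2\eta\{Q(Y,U)-Q(Y,U+\psi^*)\}.
\]
As $\eta\to0$, this tends to a value within $2\tau$ of $2f(Y)$, by \eqref{eq:good1}. Taking $\eta$ small and then going far enough along the sequence, we obtain a configuration for which
\[
\Pr\bigl\{\hat S=T(Y),\ |\lrs-2f(Y)|\le3\tau\bigr\}\ge1-4\tau .
\]
Since $\tau$ was arbitrary, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $p\ge1$ and let $m$ be arbitrary.
\begin{enumerate}
\item[(i)] Let $D_0\subseteq D_1$ be nonempty closed convex subsets of $\R^d$, and let $X\sim N_d(\theta,\Id)$ for any $\theta$. The law of $\dist(X,D_0)^2-\dist(X,D_1)^2$ is a weak limit of null laws.
\item[(ii)] Every probability law on $[0,\infty)$ is the weak limit of the laws of $c_n\lrs$, for suitable configurations and constants $c_n>0$.
\item[(iii)] Let $\nu$ be a probability law and $w=(w_0,\dots,w_p)$ a probability vector. There are configurations whose null laws tend to $\nu$ and whose rank-based weights tend to $w$ if and only if $\nu\in\mathcal L$ and $w_0\le\nu(\{0\})$.
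\end{enumerate}
\end{corollary}

\begin{proof}
For (i), note that $y\mapsto F_{D_0}(\theta+y)-F_{D_1}(\theta+y)$ lies in $\mathcal F_d$.

For (ii), the laws of $g(Y_0)$, with $g\ge0$ smooth and compactly supported, are weakly dense among the laws on $[0,\infty)$. For each such $g$ we have $g/c\in\mathcal F_1$ once $c$ is large.

For (iii), necessity follows from the portmanteau theorem, since in each configuration $w_0$ is the mass of the closed set $\{0\}$. Conversely, if $w_0\le\nu(\{0\})$, we can couple $X\sim\nu$ with a random set $T$, where $|T|$ has law $w$, so that $T=\emptyset$ only when $X=0$. Theorem~\ref{thm:main} then applies.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has several further implications and limitations.

\smallskip
\emph{(i) Excluded laws.} By \eqref{eq:grad} and Gaussian concentration, the square root of a variable with law in $\mathcal L$ exceeds a suitable constant by more than $x$ with probability at most $1-\Phi(x)$. So for $k\ge1$ and $c>0$, the law of $c\chi^2_k$ lies in $\mathcal L$ exactly when $c\le1$.

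\smallskip
\emph{(ii) Near-collinearity.} For $p=1$, Theorem~\ref{thm:slope} shows that any sequence of null laws converging to a law with an atom in $(0,\infty)$ must have $R\to1$. The near-singularity of the construction is therefore unavoidable in general.

\smallskip
\emph{(iii) What is not determined.} The theorem describes a closure, and gives no bound on the number $m$ needed for a given accuracy. Nor do we give a criterion for membership of $\mathcal L$ in terms of the distribution function alone.
\end{remark}

\subsection{Positively correlated parameters}

With $p=m=1$, a positive correlation in $\Sigma$ yields a $\bar\chi^2$ law (Kopylev and Sinha, 2011). Entrywise positivity of $\Sigma$ is also the setting of Bertinelli Salucci (2026, Theorem 3.2 and Remark 3.4). For large $m$ it restricts the null law much less.

\begin{theorem}[Positive covariance]\label{thm:positive}
Fix $p\ge1$, and let $X$ have a law in $\mathcal L$ and be independent of $Y_1,\dots,Y_p$. The law of
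\[
\sum_{j=1}^p(Y_j)_+^2+X
\]
is a weak limit of null laws of configurations in which every entry of $\Sigma$ is positive. In the other direction, if $p=1$ and $\Sigma$ has nonnegative entries, then $\lrs\ge_{\mathrm{st}}(Y_1)_+^2$.
\end{theorem}

\begin{proof}
We begin with a duality valid for $p=1$. Given a configuration $a,v_1,\dots,v_m$, work in its span and put $b_0=-a$ and $b_i=v_i$. Define $a_0',\dots,a_m'$ by $\langle a_i',b_j\rangle=-\mathbf 1\{i=j\}$. Regard these vectors as a new configuration, with $a'_0$ as the generator of interest. Its covariance matrix $\Sigma'$ is the Gram matrix of $b_0,\dots,b_m$.

The new alternative and null cones have polars $C_0-\R_+a$ and $C_0+\R a$, respectively. For a closed convex cone $D$, Moreau's decomposition gives $\|P_Dz\|=\dist(z,D^\circ)$. With $k(\psi)=F_{C_0}(Z-\psi a)$, the new statistic is therefore
\[
2\Bigl(\min_{\psi\le0}k-\min_{\psi\in\R}k\Bigr)=2\Bigl(k(0)-\min_{\psi\ge0}k\Bigr)=\lrs .
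\]
The first equality holds because $k$ is convex, so that one of its two one-sided minima is $k(0)$ and the other is the global minimum. For $p=1$ and nonnegative $\Sigma$, it thus suffices to use configurations in which $-a,v_1,\dots,v_m$ have nonnegative inner products.

By approximation we may take $X=2f(Y)$, where $f\ge0$ has $(1-\epsilon)$-Lipschitz gradient. Define $F_0,F_1$ by \eqref{eq:split}, let $H=H_{0,L}$ with $L>0$, and put
\[
F(y,s)=(1-\eta)H(y,s)+\tfrac12\eta s^2,\qquad a=-e_{d+1},\qquad 0<\eta<1.
\]
By Lemma~\ref{lem:envelope}(ii), $s-\partial_sF=(1-\eta)(s-\partial_sH)\ge0$. The configurations given by Lemma~\ref{lem:simulate} therefore satisfy $\langle-a,v_i\rangle\ge0$ as well as $\langle v_i,v_j\rangle\ge0$.

Since $F$ is strongly convex in $s$, the convergence principle shows that their statistics converge to
\[
2\max_{\psi\ge0}\{F(Y,U)-F(Y,U+\psi)\},
\]
where $U\sim N(0,1)$ is independent of $Y$. As $\eta\to0$, this tends to $2\{H(Y,U)-F_1(Y)\}$: use $H\ge F_1$ for the upper bound and $\psi=(L-U)_+$ for the lower bound. As $L\to\infty$, the latter tends to $2f(Y)+U_-^2$ by Lemma~\ref{lem:envelope}(iii).

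This proves the first claim for $p=1$, with nonnegative entries. Append $p-1$ parameters of interest orthogonal to all the others. Finally add a small positive constant to every entry of $\Sigma$, and use continuity.

For the last claim, let $p=1$ and let $b_0,\dots,b_m$ now denote the dual basis of $a,v_1,\dots,v_m$. Its Gram matrix is $\Sigma$, and $C^\circ=-\cone(b_0,\dots,b_m)$. Nonnegativity of $\Sigma$ gives
\[
\hat\psi=\langle b_0,P_CZ\rangle=\langle b_0,Z\rangle-\langle b_0,P_{C^\circ}Z\rangle\ge\langle b_0,Z\rangle .
\]
On the other hand, $\hat\psi=\langle b_0,P_CZ-P_{C_0}Z\rangle\le\|b_0\|\sqrt{\lrs}$ by \eqref{eq:grad}. Hence $\lrs\ge\langle b_0,Z\rangle_+^2/\|b_0\|^2$.
\end{proof}

Theorem~\ref{thm:positive} does not identify the whole closure under positivity. It shows that for $p=1$ this closure is strictly smaller than $\mathcal L$, yet contains all of $\mathcal L$ after one fixed convolution.

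\section{Closed-form illustrations}\label{sec:examples}

\subsection{Many weak correlations}

Consider \eqref{eq:star} with $\rho=b\sqrt{2\pi}/m$ and $m\to\infty$. The anisotropy index tends to zero, and $\Sigma$ has positive entries when $b>0$. By Lemma~\ref{lem:weak}, the null law tends to that of $(Y_0+b)_+^2$.

At nominal level $0.05$, the test based on the orthogonal weights $(\frac12,\frac12)$ has limiting rejection probability $\Phi(b-1.645)$. For the values of $b$ below, the test based on the rank-based weights has limiting rejection probability $\Phi(b-x_b)$, where $x_b=\Phi^{-1}(1-0.025/\Phi(b))$.

\begin{center}
\begin{tabular}{rcccc}
\toprule
 & & & \multicolumn{2}{c}{Limiting rejection probability}\\
$b$ & $w_1=\Phi(b)$ & True $95\%$ quantile & Orthogonal & Rank-based\\
\midrule
$-1$ & 0.159 & 0.42 & 0.004 & 0.023\\
$0$ & 0.500 & 2.71 & 0.050 & 0.050\\
$0.5$ & 0.691 & 4.60 & 0.126 & 0.097\\
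$1$ & 0.841 & 7.00 & 0.26 & 0.19\\
$2$ & 0.977 & 13.3 & 0.64 & 0.52\\
\bottomrule
\end{tabular}
\end{center}

By Corollary~\ref{cor:sandwich}, the critical value $(\Phi^{-1}(w_1)+\Phi^{-1}(1-\alpha))_+^2$ has rejection probability at most $\alpha$ under the null law, for every $m$. It exceeds the exact quantile by at most the factor $(1-R^2)^{-1/2}$. For $m=100$ and $\rho=0.02$ we have $R=0.2$, and this factor is about $1.02$.

\subsection{Laws far from every mixture}

Constant functions show that $\mathcal L$ contains every point mass on $[0,\infty)$. The function $f=4\Phi$ has $|f''|\le4/\sqrt{2\pi e}<1$, so $\mathcal L$ contains the uniform law on $[0,8]$. By Corollary~\ref{cor:main}(iii), this law can be approached while the rank-based weights tend to any probability vector with $w_0=0$.

Under positive covariance, Theorem~\ref{thm:positive} with $p=1$ gives null laws converging to that of $(Y_1)_+^2+1$, which has an atom of mass $\frac12$ at $1$. The densities of the laws $\chi^2_j$, $j\ge1$, are uniformly bounded near $1$. So the Kolmogorov distance from these null laws to the set of all chi-squared mixtures, with any degrees of freedom, has limit inferior at least $\frac14$.

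\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274, 3003--3032.

Bertinelli Salucci, C. (2026). Asymptotic distribution of the likelihood ratio test statistic with inequality-constrained nuisance parameters. arXiv:2601.03909.

Bertinelli Salucci, C., Kvellestad, A. and De Bin, R. (2025). A note on the asymptotic distribution of the likelihood ratio test statistic under boundary conditions. arXiv:2509.00223.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30, 207--216.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.

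Han, Q., Sen, B. and Shen, Y. (2022). High-dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Ann. Statist.} 50, 376--406.

It\^o, K. and Nisio, M. (1968). On the oscillation functions of Gaussian processes. \emph{Math. Scand.} 22, 209--223.

Kirchheim, B. and Kristensen, J. (2001). Differentiability of convex envelopes. \emph{C. R. Acad. Sci. Paris S\'er. I} 333, 725--728.

Kopylev, L. and Sinha, B. (2011). On the asymptotic distribution of likelihood ratio test when parameters lie on the boundary. \emph{Sankhy\=a B} 73, 20--41.

Kudo, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50, 403--418.

Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

McCullagh, P. and Tibshirani, R. (1990). A simple method for the adjustment of profile likelihoods. \emph{J. R. Statist. Soc. B} 52, 325--344.

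Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} 82, 605--610.

Shapiro, A. (1985). Asymptotic distribution of test statistics in the analysis of moment structures under inequality constraints. \emph{Biometrika} 72, 133--144.

Shapiro, A. (1988). Towards a unified theory of inequality constrained testing in multivariate analysis. \emph{Int. Statist. Rev.} 56, 49--62.

Slawski, M. and Hein, M. (2013). Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization. \emph{Electron. J. Statist.} 7, 3004--3056.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9, 9--18.

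Wei, Y., Wainwright, M. J. and Guntuboyina, A. (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. \emph{Ann. Statist.} 47, 994--1024.

\endgroup

\appendix
\section*{Appendix 1}
\subsection*{Proofs of Lemmas \ref{lem:weak}, \ref{lem:simulate} and \ref{lem:envelope}}

\noindent\textbf{Lemma \ref{lem:weak}}

\begin{proof}
Take generators of unit length and $\delta<1$. Let $\Pi$ be the projection onto the span of the $v_i$, and put $\Pi^\perp=\Id-\Pi$. The profile score is $W=\nabla\ell(0)=A^\top(Z-P_{C_0}Z)$. Both $F_{C_0}-\frac12\|\Pi^\perp\cdot\|^2$ and $\frac12\|\cdot\|^2-F_{C_0}$ are convex, so
\[
\psi^\top W-\tfrac12\|A\psi\|^2\le\ell(\psi)\le\psi^\top W-\tfrac12\|\Pi^\perp A\psi\|^2 .
\]
The spectrum of $I$ lies in $[1-\delta,1+\delta]$. Hence $\|A\psi\|^2\le(1+\delta)\|\psi\|^2$, and
\[
\|\Pi^\perp A\psi\|^2=\min_{\gamma\in\R^m}\Bigl\|A\psi+\sum_i\gamma_iv_i\Bigr\|^2\ge(1-\delta)\|\psi\|^2 .
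\]
Maximizing over $\psi\ge0$ gives
\begin{equation}\label{eq:score}
\frac{1}{1+\delta}\sum_j(W_j)_+^2\le\lrs\le\frac{1}{1-\delta}\sum_j(W_j)_+^2 .
\end{equation}

The map $z\mapsto\langle a_j,P_{C_0}z\rangle$ is Lipschitz with constant $\|\Pi a_j\|\le\sqrt\delta$. By the Gaussian Poincar\'e inequality, its variance is at most $\delta$. Thus, as $\delta\to0$,
\[
W=A^\top Z+\E W+o_P(1),
\]
and $A^\top Z$ converges in law to $N_p(0,\Id)$. Along a subsequence, $\E W$ converges to some $b\in[-\infty,\infty]^p$. If the null laws converge to a probability law, \eqref{eq:score} excludes $b_j=+\infty$ and identifies the limit as stated.

Conversely, in \eqref{eq:star} we have $\E W=\rho\sum_i\E(Z_i)_+=m\rho/\sqrt{2\pi}$ and $\delta=|\rho|\sqrt m$. The choice $\rho=b\sqrt{2\pi}/m$ gives any finite $b$, and $\rho=-m^{-3/4}$ gives $b=-\infty$. Moreover $w_1=\Pr\{W>0\}\to\Phi(b)$. For general $p$, take $p$ orthogonal blocks of this form.
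\end{proof}

\noindent\textbf{Lemma \ref{lem:simulate}}

\begin{proof}
We approximate $F$ by a minimum over a simplex, relax the simplex to an orthant, and then produce the linear terms from Gaussian maxima.

\medskip
\emph{A minimum over a simplex.} Let $y_1,y_2,\dots$ be dense in $\R^d$, and put
\[
x_k=y_k-\nabla F(y_k),\qquad c_k=F(y_k)-\tfrac12\|\nabla F(y_k)\|^2 .
\]
Since $\nabla F$ is $1$-Lipschitz, for all $y$ we have
\begin{equation}\label{eq:paraboloid}
F(y)\le F(y_k)+\langle\nabla F(y_k),y-y_k\rangle+\tfrac12\|y-y_k\|^2=c_k+\tfrac12\|y-x_k\|^2 .
\end{equation}
For $J\ge1$ and $t\in\R_+^J$, write $|t|=\sum_kt_k$, $Xt=\sum_kt_kx_k$ and $c^\top t=\sum_kc_kt_k$. Define
\[
F^J(y)=\min_{t\ge0,\ |t|=1}\bigl\{\tfrac12\|y-Xt\|^2+c^\top t\bigr\}.
\]
When $|t|=1$, the points $y-Xt+x_k$ have weighted mean $y$. Convexity of $F$ and \eqref{eq:paraboloid} then give $F^J\ge F$. Taking $t$ to be a vertex $k$ with $y_k$ close to $y$ shows that $F^J(y)\to F(y)$ as $J\to\infty$.

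\medskip
\emph{A minimum over an orthant.} For $M>0$ and $\zeta\in\R$, define
\[
F^{J,M}(y)=\min_{t\ge0}\Bigl\{\tfrac12\|y-Xt\|^2+c^\top t+\tfrac12\bigl(M(|t|-1)-\zeta\bigr)^2\Bigr\}.
\]
Multiplying a minimizer for $F^J(y)$ by $1+\zeta/M$ shows that $\limsup_{M\to\infty}F^{J,M}(y)\le F^J(y)$. For large $M$, a minimizer $t_M$ for $F^{J,M}(y)$ thus satisfies
\[
\bigl(M(|t_M|-1)-\zeta\bigr)^2\le K(1+|t_M|),
\]
with $K$ independent of $M$. This forces $|t_M|\to1$. Dropping the last square in the definition gives the reverse inequality for the limit inferior. Hence $F^{J,M}(y)\to F^J(y)$ for all $y$ and $\zeta$.

\medskip
\emph{The configuration.} Take $M$ so large that $M^2>c_k$ and $M\ge\|x_k\|$ for all $k\le J$. For $n\ge2$, work in $\R^d\oplus\R\oplus\R^{Jn}$, with unit vectors $e_*$ and $e_{ki}$ in the last two summands. Take as nuisance generators
\[
v_{ki}=x_k+Me_*+\varepsilon_ke_{ki},\qquad \varepsilon_k=\frac{M^2-c_k}{\sqrt{2\log n}},\qquad k\le J,\ \ i\le n .
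\]
Each generator has its own coordinate $e_{ki}$, so together with the columns of $A$ they are linearly independent. Their inner products are at least $M^2-\|x_k\|\|x_l\|\ge0$, and their components in $\R^d$ have the required form.

Let $\zeta$ and the $\xi_{ki}$ be independent standard normal variables, independent of $Y$. For $z=(y,\zeta,\xi)$ and $\gamma\ge0$, put $t_k=\sum_i\gamma_{ki}$. Then $\frac12\|z\|^2-F_{C_0}(z)$ is the maximum over $\gamma\ge0$ of
\[
\langle y,Xt\rangle-\tfrac12\|Xt\|^2+M\zeta|t|-\tfrac12M^2|t|^2+\sum_{k,i}\bigl(\varepsilon_k\xi_{ki}\gamma_{ki}-\tfrac12\varepsilon_k^2\gamma_{ki}^2\bigr).
\]
Put $\beta_k=\varepsilon_k\max_{i\le n}\xi_{ki}$. For given $t$, the maximum of the last sum lies between $\sum_k(\beta_kt_k-\frac12\varepsilon_k^2t_k^2)$ and $\sum_k\beta_kt_k$. As $n\to\infty$, we have $\varepsilon_k\to0$ and, almost surely, $\beta_k\to M^2-c_k$. The term $-\frac12M^2|t|^2$ keeps the maximizers in a bounded set. Therefore, almost surely and for every $y$,
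\begin{align*}
\tfrac12\|z\|^2-F_{C_0}(z)&\longrightarrow\max_{t\ge0}\Bigl\{\langle y,Xt\rangle-\tfrac12\|Xt\|^2-c^\top t+M(M+\zeta)|t|-\tfrac12M^2|t|^2\Bigr\}\\
&=\tfrac12\|y\|^2+\tfrac12(M+\zeta)^2-F^{J,M}(y).
\end{align*}
Evaluate this at $y=Y$ and at $y=Y-A\psi$, and subtract. The terms that do not involve $y$ cancel, and the profile log-likelihood converges almost surely to $F^{J,M}(Y)-F^{J,M}(Y-A\psi)$.

Now let $M\to\infty$ and then $J\to\infty$. Convergence in probability at all rational $\psi$ is metrizable, so a diagonal sequence of configurations has $\ell_n(\psi)\to F(Y)-F(Y-A\psi)$ in probability at every rational $\psi$. Along a subsequence the convergence is almost sure, and concavity extends it to all $\psi\in\R^p$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:envelope}}

\begin{proof}
Put
\[
g_0(y,s)=F_0(y)+\tfrac12(s-r)_-^2,\qquad g_1(y,s)=F_1(y)+\tfrac12(s-L)_-^2,
\]
and $g=\min(g_0,g_1)$. Let $H$ be the convex envelope of $g$. That is, $H(w)$ is the infimum of $\sum_i\theta_ig(w_i)$ over finite convex combinations $\sum_i\theta_iw_i=w$. Since $F_1(y)$ is a convex minorant of $g$, the function $H$ is finite and (i) holds.

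Both $g_0$ and $g_1$, and hence $g$, satisfy the two inequalities
\begin{align*}
g(w+h)+g(w-h)&\le2g(w)+\|h\|^2, && h\in\R^{d+1},\\
g(y,s+h)&\le g(y,s)+h(s-r)+\tfrac12h^2, && h\ge0 .
\end{align*}
Apply each inequality at the points $w_i$ of a convex combination, average, and take the infimum. This shows that $H$ satisfies both. The first makes $\frac12\|\cdot\|^2-H$ convex, so $H\in\mathcal S_{d+1}$. The second gives (ii).

For (iii), fix $y^*$ and let $\alpha$ be the affine function tangent to $F_0$ at $y^*$. Since $F_1$ is strongly convex, $K=\sup(\alpha-F_1)$ is finite. For $\beta>0$ and all real $x$ we have $\frac12x_-^2\ge-\beta x-\frac12\beta^2$. Hence the affine function
\[
(y,s)\mapsto\alpha(y)-\beta(s-r)-\tfrac12\beta^2
\]
lies below $g_0$. It also lies below $g_1$ as soon as $\beta(L-r)\ge K$, and is then a minorant of $H_{r,L}$. Therefore
\[
\liminf_{L\to\infty}H_{r,L}(y^*,s)\ge F_0(y^*)+\sup_{\beta>0}\bigl\{-\beta(s-r)-\tfrac12\beta^2\bigr\}=F_0(y^*)+\tfrac12(s-r)_-^2 .
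\]
The matching upper bound is contained in (i).
\end{proof}

\end{document}
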